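# Discrete Lot-Sizing and Convex Integer Programming: A Short Proof of the Miller–Wolsey Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller and Wolsey gave three linear formulations for the convex hull of the epigraph of a piecewise affine convex function of one integer variable. We prove all three together by a cycle of four inclusions. Three are substitutions, and the fourth places a point on a line segment. The only lemma compares a mixed integer rounding inequality with the function $(z-b)^+$ at the integers. Several breakpoints may lie in the same unit interval. A known unit-cube argument then gives their theorem for totally unimodular constraints with integer right-hand side. We also recover their convex hulls for discrete lot-sizing with backlogging and safety stocks, when there is no initial stock.

## 1 Introduction

In discrete lot-sizing with backlogging, the inventory cost of a period is a piecewise affine convex function of the number of batches made so far. This led Miller and Wolsey [2001] to study, for such a function $g$, the set
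$$Y(g)=\{(\phi,z)\in\mathbb R\times\mathbb Z:\phi\ge g(z)\}.$$
Their main result, Theorem 4 of that paper, describes $\operatorname{conv}(Y(g))$ by each of three polyhedra $P$, $Q$ and $R$. All three use mixed integer rounding (MIR) inequalities (Nemhauser and Wolsey [1988]). The purpose of this note is to simplify the proof.

In Section 2 we recall the lot-sizing model, and in Section 3.1 we prove the theorem. The original proof has four substantial steps:

- it determines where each inequality of $Q$ is active;
- it deduces an auxiliary integrality theorem by examining faces;
- it determines where each inequality of $R$ is active;
- it lifts points from $R$ to $Q$, case by case, and then to $P$.

None of these is needed below. We keep the decomposition of $g$ and the two easy inclusions $\operatorname{proj}(P)\subseteq\operatorname{proj}(Q)\subseteq R$, which are due to Miller and Wolsey. We close the cycle by observing that, for every integer $m$, some inequality of $R$ is tight at both $(g(m),m)$ and $(g(m+1),m+1)$.

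Interpolation between consecutive integers is an old idea; see Meyer [1977]. Modaresi et al. [2016] use it to derive split cuts. The description of the hull by all chords appears, in concave form on a bounded interval, in Li et al. [2026, Proposition 2.4]. It is also the one-dimensional case of the results of Yu and Küçükyavuz [2025]. That description has one inequality per unit interval and still has to be matched with $P$, $Q$ and $R$. We borrow only its final step, the segment joining two neighbouring points. Our contribution is the arrangement, in which one lemma gives both validity and completeness of all three formulations. The comparison here is with the 2001 text. We have not been able to consult the proofs in the journal versions (Miller and Wolsey [2003a,b]) or in Pochet and Wolsey [2006].

In Section 3.2 we add totally unimodular (TU) constraints and recover Theorems 2 and 5 of Miller and Wolsey. We claim no novelty for this step. That separable convex integer programs with TU constraints reduce to linear programs goes back to Meyer [1977], and the argument we use is that of Murota and Tamura [2021, Proposition 2.1].

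In Section 4 we derive the lot-sizing formulations, Theorems 12 and 13 of Miller and Wolsey. Their separate results on non-separable functions and initial stocks are not treated.

## 2 Motivation

Consider items $i=1,\dots,NI$ and periods $t=1,\dots,NT$, with no initial stock or backlog. In each period at most one batch is made, and a batch of item $i$ has size $C^i>0$. Let $y^i_t$ indicate production of item $i$ in period $t$, and let $z^i_t$ count its batches up to period $t$, with $z^i_0=0$. The production plans are the integer points of the polytope $D^{LS}$ given by
$$z^i_t-z^i_{t-1}-y^i_t=0,\qquad \sum_{i'} y^{i'}_t\le 1,\qquad y^i_t\ge0\qquad\text{for all } i,t. \tag{1}$$

**Observation 1.** System (1) is TU. In the first two families of rows, each column has at most one $+1$, at most one $-1$, and no other nonzero entry. Such a matrix is TU, and remains so when unit rows or negatives of rows are appended (Schrijver [1986, Chapter 19]).

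Let $d^i_{1t}$ be the demand for item $i$ in periods $1,\dots,t$. Dropping indices, the net stock is $Cz-d$. With unit holding cost $h\ge0$ and unit backlogging cost $\pi\ge0$, its cost is
$$h(Cz-d)^++\pi(d-Cz)^+=(h+\pi)\,C\,(z-d/C)^+-\pi(Cz-d),$$
where $x^+=\max\{x,0\}$. This is convex in the integer $z$, with a breakpoint at $d/C$ that is usually fractional. A safety stock target $SS$ introduces a second breakpoint at $(d+SS)/C$.

## 3 Integer Programs with Separable Convex Objectives

### 3.1 Functions of One Integer Variable

After subtraction of its first piece, a convex function with $K+1\ge2$ affine pieces has the form
$$g(z)=\max_{k=0,\dots,K}(a_kz-c_k),\qquad 0=a_0<a_1<\dots<a_K,\quad c_0=0. \tag{2}$$
For $k=1,\dots,K$ put
$$w_k=a_k-a_{k-1}>0,\qquad b_k=\frac{c_k-c_{k-1}}{w_k},\qquad f_k=b_k-\lfloor b_k\rfloor .$$
We assume that $b_1\le\dots\le b_K$. This holds whenever no piece is redundant, since piece $k$ exceeds both of its neighbours only for $b_k<z<b_{k+1}$.

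**Observation 2.** For every real $z$,
$$a_kz-c_k=\sum_{j=1}^k w_j(z-b_j)\qquad\text{and}\qquad g(z)=\sum_{k=1}^K w_k(z-b_k)^+. \tag{3}$$
The first sum telescopes. Its positive terms come first, so the largest partial sum is the sum of the positive terms.

The three formulations are as follows. The polyhedron $P$, in variables $(\phi,z,s)$, is
$$\phi\ge\sum_{k=1}^K a_ks_k, \tag{4}$$
$$s_k\ge0\ \ (k=1,\dots,K),\qquad s_k\le b_{k+1}-b_k\ \ (k=1,\dots,K-1), \tag{5}$$
$$\sum_{j=1}^K s_j\ge z-b_1,\qquad \sum_{j=k}^K s_j\ge(1-f_k)(z-\lfloor b_k\rfloor)\ \ (k=1,\dots,K). \tag{6}$$
The polyhedron $Q$, in variables $(\phi,z,\sigma)$, is
$$\phi\ge\sum_{k=1}^K w_k\sigma_k, \tag{7}$$
$$\sigma_k\ge z-b_k,\qquad \sigma_k\ge(1-f_k)(z-\lfloor b_k\rfloor),\qquad \sigma_k\ge0\qquad(k=1,\dots,K). \tag{8}$$
For an integer $m$, let $p(m)$ be the number of indices $k$ with $b_k<m$, and put
$$L^m(z)=a_{p(m)}z-c_{p(m)}+\sum_{k:\lfloor b_k\rfloor=m}w_k(1-f_k)(z-m).$$
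The polyhedron $R$, in variables $(\phi,z)$, is
$$\phi\ge a_kz-c_k\qquad(k=0,\dots,K), \tag{9}$$
$$\phi\ge L^m(z)\qquad(m=\lfloor b_1\rfloor,\dots,\lfloor b_K\rfloor). \tag{10}$$

If the $\lfloor b_k\rfloor$ are distinct, then $p(\lfloor b_k\rfloor)=k-1$, and $R$ is exactly the system (23)–(25) of Miller and Wolsey. Otherwise (10) is the modification they state without proof, with its index set corrected (see Example 1 below). The bound $s_K\ge0$ is missing from their displayed definition of $P$ but appears in their example. It is necessary already for $K=1$.

The following lemma contains the usual validity argument for the MIR inequality and records where equality holds.

**Lemma 1** *Let $b\in\mathbb R$, $f=b-\lfloor b\rfloor$ and $m\in\mathbb Z$, and define the affine function*
$$\ell^m_b(z)=\begin{cases}z-b&\text{if }\lfloor b\rfloor<m,\\ (1-f)(z-\lfloor b\rfloor)&\text{if }\lfloor b\rfloor=m,\\ 0&\text{if }\lfloor b\rfloor>m.\end{cases}$$
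*Then $\ell^m_b(z)\le(z-b)^+$ for all $z\in\mathbb Z$, with equality at $z=m$ and $z=m+1$.*

**Proof.** In the first case $b<m$, and in the third $b\ge m+1$, so both are immediate. In the second case put $q=z-m$, so that $z-b=q-f$. For $q\le0$ we have $q-fq\le0=(q-f)^+$, with equality at $q=0$. For $q\ge1$ we have $q-fq\le q-f=(q-f)^+$, with equality at $q=1$. □

By (3), the definition of $L^m$ can be rewritten as
$$L^m=\sum_{k=1}^K w_k\,\ell^m_{b_k}. \tag{11}$$

**Theorem 2** (Miller and Wolsey [2001, Theorem 4]) *For $g$ as in (2) with $b_1\le\dots\le b_K$,*
$$\operatorname{conv}(Y(g))=\operatorname{proj}_{\phi,z}(P)=\operatorname{proj}_{\phi,z}(Q)=R.$$

**Proof.** Relate $s$ and $\sigma$ by the invertible substitution $\sigma_k=s_k+\dots+s_K$. Then $\sum_k a_ks_k=\sum_k w_k\sigma_k$, so (4) and (7) are the same inequality.

i) $\operatorname{conv}(Y(g))\subseteq\operatorname{proj}(P)$. As $\operatorname{proj}(P)$ is convex, it suffices to consider $(\phi,z)\in Y(g)$. Take $\sigma_k=(z-b_k)^+$. Then (4) follows from (3), and (6) from Lemma 1. Finally $s_K=\sigma_K\ge0$, and for $k<K$ the difference $s_k=(z-b_k)^+-(z-b_{k+1})^+$ lies in $[0,b_{k+1}-b_k]$.

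ii) $\operatorname{proj}(P)\subseteq\operatorname{proj}(Q)$. By (5) and (6),
$$\sigma_k=\sigma_1-\sum_{j<k}s_j\ge(z-b_1)-(b_k-b_1)=z-b_k.$$
The second bound in (8) is part of (6), and the third follows from $s\ge0$.

iii) $\operatorname{proj}(Q)\subseteq R$. By (3) and (11), each inequality of $R$ is obtained from (7) by replacing every $\sigma_k$ with one of its three lower bounds in (8).

iv) $R\subseteq\operatorname{conv}(Y(g))$. Let $(\phi,z)\in R$ and $m=\lfloor z\rfloor$. The inequality $\phi\ge L^m(z)$ occurs in (10) if some $\lfloor b_k\rfloor$ equals $m$, and in (9) otherwise. Thus $\varepsilon=\phi-L^m(z)\ge0$. By (11), Lemma 1 and (3), the affine function $L^m$ agrees with $g$ at $m$ and $m+1$. Hence $(\phi,z)$ lies on the segment joining $(g(m)+\varepsilon,\,m)$ and $(g(m+1)+\varepsilon,\,m+1)$, and both endpoints belong to $Y(g)$. □

**Example 1**

Let $g(z)=\max\{0,\,z-\tfrac14,\,2z-1\}=(z-\tfrac14)^++(z-\tfrac34)^+$. Both breakpoints have integer part $0$, so (10) is the single inequality $\phi\ge\tfrac34z+\tfrac14z=z$. It cuts off the point $(\phi,z)=(\tfrac14,\tfrac12)$, which satisfies (9).

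Miller and Wolsey index these cuts by $\{k>1:\lfloor b_{k-1}\rfloor<\lfloor b_k\rfloor\}$, which is empty here. Their formula agrees with (10) if $k$ runs instead over the last index of each block of equal integer parts, with $0$ as the predecessor of the first such index. □

### 3.2 Totally Unimodular Constraints

Let $D=\{z\in\mathbb R^n:Az\le\beta\}$. We write convex combinations as expectations, and a hat marks a random variable with finitely many values. The next lemma is the classical argument of Hoffman and Kruskal [1956].

**Lemma 3** *If $A$ is TU and $\beta$ is integer, then for each $z\in D$ there is a random $\hat z\in D$ with $\mathbb E\hat z=z$ and $\hat z_j\in\{\lfloor z_j\rfloor,\lfloor z_j\rfloor+1\}$ for all $j$.*

**Proof.** The point $z$ is a convex combination of vertices of the polytope
$$\{x\in D:\lfloor z_j\rfloor\le x_j\le\lfloor z_j\rfloor+1\text{ for all }j\}.$$
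Each vertex solves a nonsingular system made of rows of $A$ and unit rows, with integer right-hand side. The determinant is $\pm1$, so the vertex is integer by Cramer's rule. □

**Theorem 4** *Let $A$ be TU and $\beta$ integer. Let $g_1,\dots,g_N:\mathbb R\to\mathbb R$ be convex, and let $j(1),\dots,j(N)\in\{1,\dots,n\}$, with repetitions allowed. The convex hull of*
$$X=\{(\phi,z)\in\mathbb R^N\times\mathbb Z^n: z\in D,\ \phi_i\ge g_i(z_{j(i)})\text{ for all }i\}$$
*is*
$$\{(\phi,z): z\in D,\ (\phi_i,z_{j(i)})\in\operatorname{conv}(Y(g_i))\text{ for all }i\}.$$

**Proof.** The second set is convex and contains $X$. Conversely, let $(\phi,z)$ belong to it, and take $\hat z$ from Lemma 3. Fix $i$, write $j=j(i)$, and let $L$ be the affine function agreeing with $g_i$ at $\lfloor z_j\rfloor$ and $\lfloor z_j\rfloor+1$. By convexity $L\le g_i$ at every integer, so
$$\phi_i\ge L(z_j)=\mathbb E\,L(\hat z_j)=\mathbb E\,g_i(\hat z_j).$$
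Put $\hat\phi_i=g_i(\hat z_j)+\phi_i-\mathbb E\,g_i(\hat z_j)$. Then $(\hat\phi,\hat z)$ takes values in $X$ and has mean $(\phi,z)$. □

Taking $N=n$ and $j(i)=i$, with $z\ge0$ among the constraints, gives Theorem 5 of Miller and Wolsey.

Taking $D=\mathbb R$ and $g_k(z)=(z-b_k)^+$, and applying Theorem 2 to each $g_k$, shows that (8) describes the convex hull of
$$\{(\sigma,z)\in\mathbb R^K_+\times\mathbb Z:\sigma_k\ge z-b_k\text{ for all }k\}.$$
This is their Theorem 2, an ingredient of the original proof that is now a consequence. It also shows that $Q$ is the convex hull of its points with $z$ integer.

## 4 Discrete Lot-Sizing

Since $z$ is a linear function of $y$, it can be eliminated from both descriptions below.

### 4.1 With Backlogging

Let $s^i_t\ge0$ be the stock. The backlog is $s^i_t-C^iz^i_t+d^i_{1t}$ and must be nonnegative. So the feasible set $X^{DLSB}$ consists of the points $(s,y,z)$ for which $(y,z)$ is an integer point of $D^{LS}$ and
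$$s^i_t\ge C^iz^i_t-d^i_{1t},\qquad s^i_t\ge0\qquad\text{for all }i,t. \tag{12}$$

**Theorem 5** (Miller and Wolsey [2001, Theorem 12]) *Let $\zeta^i_t$ and $f^i_t$ be the integer and fractional parts of $d^i_{1t}/C^i$. Then $\operatorname{conv}(X^{DLSB})$ is given by (1), (12) and*
$$s^i_t\ge C^i(1-f^i_t)(z^i_t-\zeta^i_t)\qquad\text{for all }i,t.$$

**Proof.** By Observation 1, Theorem 4 applies to $D^{LS}$ and the functions $C^i(z^i_t-d^i_{1t}/C^i)^+$. Describe the hull for each function by formulation $R$ with $K=1$. □

### 4.2 With Backlogging and Safety Stocks

Given targets $SS^i\ge0$, split the stock as $s^i_t=s^{i1}_t+s^{i2}_t$. The feasible set $X^{DLSBSS}$ is obtained by replacing (12) with
$$s^{i1}_t+s^{i2}_t\ge C^iz^i_t-d^i_{1t},\qquad 0\le s^{i1}_t\le SS^i,\qquad s^{i2}_t\ge0\qquad\text{for all }i,t. \tag{13}$$
This corresponds to formulation $P$ with $K=2$. Theorem 2 concerns only the projection of $P$, so we also have to decompose the stock variables. The cuts are of the same type as the residual capacity inequalities of Magnanti et al. [1993].

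**Theorem 6** (Miller and Wolsey [2001, Theorem 13]) *Let $\zeta^{i1}_t,f^{i1}_t$ be the integer and fractional parts of $d^i_{1t}/C^i$, and let $\zeta^{i2}_t,f^{i2}_t$ be those of $(d^i_{1t}+SS^i)/C^i$. Then $\operatorname{conv}(X^{DLSBSS})$ is given by (1), (13) and, for all $i,t$,*
$$s^{i1}_t+s^{i2}_t\ge C^i(1-f^{i1}_t)(z^i_t-\zeta^{i1}_t),\qquad s^{i2}_t\ge C^i(1-f^{i2}_t)(z^i_t-\zeta^{i2}_t). \tag{14}$$

**Proof.** When working with one pair $(i,t)$, we drop these indices, scale so that $C=1$, and put $b_1=d$ and $b_2=d+SS$. Then (13) implies
$$s^1+s^2\ge(z-b_1)^+,\qquad s^2\ge(z-b_2)^+, \tag{15}$$
so (14) is valid by Lemma 1.

Conversely, take a point satisfying (1), (13) and (14). Apply Lemma 3 once to $D^{LS}$, obtaining a random production plan with mean $(y,z)$. For each pair $(i,t)$ put $\hat\sigma_k=(\hat z-b_k)^+$, $k=1,2$. Lemma 1 gives $\mathbb E\hat\sigma_k=\ell^{\lfloor z\rfloor}_{b_k}(z)$, so by (14) and (15),
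$$\varepsilon_1=s^1+s^2-\mathbb E\hat\sigma_1\ge0,\qquad \varepsilon_2=s^2-\mathbb E\hat\sigma_2\ge0.$$
The variable $\hat u=\hat\sigma_1-\hat\sigma_2$ lies in $[0,SS]$. Define
$$(\hat s^1,\hat s^2)=\begin{cases}\big(\theta\hat u,\ \ \hat\sigma_1-\theta\hat u+\varepsilon_1\big)&\text{if }s^1\le\mathbb E\hat u,\\ \big(\theta\hat u+(1-\theta)SS,\ \ \hat\sigma_2+\varepsilon_2\big)&\text{if }s^1>\mathbb E\hat u,\end{cases}$$
with the constant $\theta\in[0,1]$ chosen so that $\mathbb E\hat s^1=s^1$. This is possible because $0\le s^1\le SS$. In both cases $\mathbb E\hat s^2=s^2$, and
$$0\le\hat s^1\le SS,\qquad \hat s^2\ge\hat\sigma_2\ge0,\qquad \hat s^1+\hat s^2\ge\hat\sigma_1\ge\hat z-b_1.$$
Thus $(\hat s,\hat y,\hat z)$ takes values in $X^{DLSBSS}$, and its mean is the given point. □

## 5 Conclusions

The three formulations are exact for one reason. At any two consecutive integers, $(z-b)^+$ agrees with a single one of its three affine lower bounds. A weighted sum of these bounds is then both a chord of $g$ and an inequality of $R$. Since $P$ implies $Q$ and $Q$ implies $R$, validity has to be checked only for $P$ and completeness only for $R$. Total unimodularity is used only to write a point as an average of feasible corners of its unit cube.
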